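# Continuous implementation of the information design possibility set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer facing a finite state space $X$ maximizes one expected payoff while holding $n$ others at a target in the information design possibility set. At each prior and target, $k=n+|X|$ signals are known to suffice. I ask how many are needed if the experiment must be exactly optimal and vary continuously as the full-support prior and the target range over an affine family of dimension $t$. For piecewise affine payoffs, $k+t$ signals suffice, whatever the number of pieces. For every odd prime $p\le t-1$, I construct such payoffs that require $k+p-3$ signals. The worst case is therefore $k+t-o(t)$, and it is determined to within four signals when $t-1$ is an odd prime. In particular, on an open set of persuasion games with finitely many actions, continuity in the prior requires $2|X|-o(|X|)$ signals, although $|X|$ suffice at each prior.

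## 1. Introduction

Fix a finite state space $X$ with $|X|\ge2$. Write $\Delta(X)$ for the set of beliefs and $\Delta^2(X)$ for the set of distributions over beliefs. Given $V=(V^1,\dots,V^n):\Delta(X)\to\mathbb R^n$ with $n\ge0$, the possibility set of Zhong (2018) is
$$\mathcal V(\mu)=\{E_P[V] : P\in\Delta^2(X),\ E_P[\nu]=\mu\}.$$
For an objective $U:\Delta(X)\to\mathbb R$ and a *parameter* $z=(\mu,v)$ in the graph $\mathrm{Gr}(\mathcal V)$, consider the problem
$$\max_{P\in\Delta^2(X)}E_P[U]\qquad\text{s.t.}\quad E_P[\nu]=\mu,\quad E_P[V]=v.\tag{1}$$
With $U=0$, this asks for an implementation of $v\in\mathcal V(\mu)$. With $n=0$, it is the persuasion problem of Kamenica and Gentzkow (2011). Throughout, $k=n+|X|$.

For continuous $V$, Zhong proves that every point of $\mathcal V(\mu)$ can be implemented with $(n+1)|X|$ signals, and that $\mathcal V$ is a continuous correspondence. The number of signals needed at a single parameter has since been settled. Extending Le Treust and Tomala (2019), Doval and Skreta (2018) show that $k$ signals suffice in (1). Babichenko, Talgam-Cohen and Zabarnyi (2021) show that $k$ can be necessary.

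I study how far few signals and continuity can be had together. An *experiment* with $m$ signals is a stochastic matrix $q(i|x)$, where $i\in[m]=\{1,\dots,m\}$. At prior $\mu$ it induces a distribution of posteriors $P(\mu,q)$. A *rule* assigns an experiment $q_z$ to each parameter $z$ whose prior has full support. The rule is *optimal* if $P(\mu,q_z)$ always solves (1). Under a continuous rule, a receiver who is slightly wrong about the parameter is only slightly wrong about the joint law of state and signal.

Continuity can cost signals. Take three states and $n=0$. Let $e_1,e_2,e_3$ be the degenerate beliefs, let $c$ be the uniform belief, and put
$$U(\nu)=\min_x\nu(x)-\min_{a\in\{e_1,e_2,e_3,c\}}\|\nu-a\|_1 .$$
The unique solution splits the prior between $c$ and at most two degenerate beliefs. Move the prior once around $c$, using three signals. The belief $c$ keeps its signal, so $e_1,e_2,e_3,e_1$ must alternate between the other two. This is impossible, so a fourth signal is needed.

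Section 3 shows that, for piecewise affine payoffs, the worst-case cost is asymptotically one signal per dimension of the parameter. On any $t$-dimensional affine family that contains a full-support prior, the worst-case number $m$ of signals for a continuous optimal rule satisfies
$$k+p-3\ \le\ m\ \le\ k+t\qquad\text{for every odd prime }p\le t-1 .$$
When the prior and the target are both free, $t=k-1$, and the count rises from $k$ to $2k-o(k)$. Piecewise affinity and exact optimality both matter. For general continuous payoffs, there may be no continuous optimal rule with finitely many signals. For continuous piecewise affine payoffs, $k$ signals achieve any positive error, although in my examples the rules cannot stay equicontinuous as the error vanishes. Section 4 applies the bounds to the possibility set at a fixed prior and to persuasion games.

I know of no earlier bounds for continuous rules beyond the pointwise lower bound $k$ and the upper bound obtained by giving every relevant belief its own signal. The latter corresponds to the continuous barycentric coordinates of Kalman (1961), and it grows with the number of pieces. Ghomi and Raffaelli (2024) give a version of Kalman's result with moving points. Gradwohl, Hu and Smorodinsky (2026) study a different continuity question, about the sender's value.

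The closest techniques come from the *renaming* problem in distributed computing, where processes must choose distinct names. There, $k$ processes with $t$ failures can use $k+t$ names (Attiya et al., 1990). Lemma 2 is a continuous counterpart, and its recursion resembles that of Borowsky and Gafni (1993). Lemma 3 adapts the symmetry-breaking reduction and the signed count behind the renaming lower bound (Herlihy and Shavit, 1999; Castañeda and Rajsbaum, 2010; Attiya and Paz, 2012).

That count forces $2p-1$ names when any $p$ processes from a large pool may appear together. However, by the van Kampen–Flores theorem, realizing this pattern with beliefs already takes about $2p$ dimensions, so it gains essentially nothing over the pointwise bound. The main construction here, Lemma 4, realizes the obstruction in dimension $p+1$. For ordinary colorings of complexes embedded in low codimension, see Lee and Nevo (2023).

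## 2. Labeling posterior beliefs

Simplicial complexes are finite unless stated otherwise. A face is identified with its vertex set, and a point of a complex with its barycentric coordinates $\beta$. Theorems A–D are stated in the appendix.

**Definition 1.** Let $N$ be a finite set, $Y$ a metric space and $w:Y\to\Delta(N)$ a continuous map. An *$m$-labeling* of $w$ is a family of continuous functions $y_{a,i}:Y\to[0,1]$, for $a\in N$ and $i\in[m]$, such that
$$\sum_i y_{a,i}=w_a,\qquad y_{a,i}\,y_{b,i}=0\quad(a\ne b).$$

Thus a belief may spread its probability over several signals, but a signal carries only one belief at a time.

**Lemma 1.** *Let $N\subset\Delta(X)$ be finite, and let $w:Y\to\Delta(N)$ be continuous, with a mean $\mu(z)$ of full support at every $z$. Then $w$ has an $m$-labeling if and only if there is a continuous family of $m$-signal experiments with $P(\mu(z),q_z)=w(z)$.*

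**Proof.** Given a labeling, put $q_z(i|x)=\sum_a y_{a,i}(z)\,a(x)/\mu(z)(x)$.

Conversely, let $\pi_i(z)$ be the probability of signal $i$. Put $y_{a,i}=\pi_i$ where $\pi_i>0$ and signal $i$ induces $a$, and put $y_{a,i}=0$ elsewhere. On $\{\pi_i>0\}$ the posterior of $i$ is continuous and takes values in $N$, so it is locally constant. At a zero of $\pi_i$, continuity follows from $0\le y_{a,i}\le\pi_i$. ∎

**Lemma 2.** *Let $K$ be a complex of dimension at most $t$. Let $w:K\to\Delta(N)$ be affine on each simplex, with $|\operatorname{supp}w|\le k$ everywhere. Then $w$ has a $(k+t)$-labeling.*

**Proof.** Name the labels $1,\dots,k$ and $1',\dots,t'$. For a face $A$, possibly empty, let $S_A=\bigcup_{u\in A}\operatorname{supp}w(u)$. For nonempty $A$ this is the support of $w$ in the relative interior of $A$, so $|S_A|\le k$.

Let $A$ and $B\neq\emptyset$ be disjoint, with $A\cup B$ a face. Put
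$$\Lambda(A,B)=\{j:|S_A|<j\le|S_{A\cup B}|\}\ \cup\ \{j':|A|<j<|A|+|B|\}.$$
Let $D(A,B)$ be the space of families of probability vectors on $\Lambda(A,B)$, indexed by $S_{A\cup B}\setminus S_A$, with pairwise disjoint supports. There are $|B|-1$ more labels than indices. Hence $D(A,B)$ is $(|B|-2)$-connected by Theorem A, or is a point if there are no indices.

If $B=B_1\sqcup B_2$ with both parts nonempty, then $\Lambda(A,B_1)$ and $\Lambda(A\cup B_1,B_2)$ are disjoint subsets of $\Lambda(A,B)$. Therefore
$$D(A,B_1)\times D(A\cup B_1,B_2)\subset D(A,B).$$

Let $H_B$ be the space of positive vectors indexed by $B$, modulo scaling. Call $(B_1,B_2)$ a *gap* of $\beta\in H_B$ if $\beta_u\ge2\beta_{u'}$ for all $u\in B_1$ and $u'\in B_2$. By induction on $|B|$, for all $A$ at once, I construct continuous maps $\phi_{A,B}:H_B\to D(A,B)$ such that, at every gap,
$$\phi_{A,B}(\beta)=\big(\phi_{A,B_1}(\beta|_{B_1}),\ \phi_{A\cup B_1,B_2}(\beta|_{B_2})\big).\tag{2}$$

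*Consistency.* The first parts of two gaps of $\beta$ are nested. Two distinct gaps therefore have the form $(C_1,C_2\cup C_3)$ and $(C_1\cup C_2,C_3)$. By induction, both prescribe the value $(\phi_{A,C_1},\phi_{A\cup C_1,C_2},\phi_{A\cup C_1\cup C_2,C_3})$. So (2) defines a continuous map on the set of points that have a gap.

*Extension.* In logarithmic coordinates, $H_B=\mathbb R^{|B|-1}$ and this set is a finite union of closed convex polyhedra. It is a subcomplex of a locally finite triangulation of $H_B$. Since the target is $(|B|-2)$-connected, the map extends over the remaining simplices. For $|B|=1$, this step chooses a point of $D(A,B)$.

*The labeling.* At a point $\beta\in K$ with support $B$, put
$$y_{a,i}(\beta)=w_a(\beta)\cdot\phi_{\emptyset,B}(\beta|_B)_a(i)\qquad(a\in S_B),$$
and put $y_{a,i}(\beta)=0$ for $a\notin S_B$. It remains to check continuity along sequences $\beta^j\to\beta$ with a fixed support $B'\supsetneq B$. Eventually $(B,B'\setminus B)$ is a gap of $\beta^j$, so (2) gives convergence for $a\in S_B$. For the other $a$, we have $y_{a,i}(\beta^j)\le w_a(\beta^j)\to0$. ∎

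The next definition generalizes the odd cycle in the three-state example.

**Definition 2.** Let $p$ be prime. A complex $T$ of dimension $p-1$ is *$p$-odd* if its $p$-vertex faces $G$ can be given weights $\zeta(G)\in\mathbb F_p$ such that
$$\sum_G\zeta(G)\neq0,\qquad \sum_{G\supset F}\zeta(G)=0\quad\text{for every face }F\text{ with }1\le|F|<p .$$

**Lemma 3.** *Let $T$ be $p$-odd with vertex set $N_0$, and let $N_1$ be a disjoint set of $s\ge0$ elements. Let $w:T\to\Delta(N_0\cup N_1)$ be continuous, with $\operatorname{supp}w(\beta)=\operatorname{supp}\beta\cup N_1$ for every $\beta$. Then every $m$-labeling of $w$ has $m\ge2p-1+s$.*

**Proof.** Suppose $m\le2p-2+s$. Put
$$A_a(\beta)=\{i:y_{a,i}(\beta)>0\},\qquad I(\beta)=[m]\setminus\bigcup_{b\in N_1}A_b(\beta).$$
Then $|I(\beta)|\le2p-2$. The sets $A_a(\beta)$, for $a\in\operatorname{supp}\beta$, are nonempty disjoint subsets of $I(\beta)$.

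*High and low labels.* For $a\in N_0$, let $O_a=\{\beta:\beta_a>0\}$. Let $C_a^+$ be the set of $\beta\in O_a$ at which every label in $A_a(\beta)$ is larger than at least $p-1$ elements of $I(\beta)$. Define $C_a^-$ in the same way with "smaller". These sets have three properties.

- $C_a^+$ and $C_a^-$ are disjoint, because $|I(\beta)|\le 2p-2$.
- They are closed in $O_a$. Near any point, $A_a$ can only gain elements and $I$ can only lose them, so a failure of either condition persists.
- If $|\operatorname{supp}\beta|=p$, then $\beta$ lies in some $C_a^+$ and in some $C_{a'}^-$. One of the $p$ disjoint sets $A_a(\beta)$ avoids the $p-1$ smallest elements of $I(\beta)$, and one avoids the $p-1$ largest.

*A map to a sphere.* Let $d_a^\pm=\min\{1,\operatorname{dist}(\cdot,C_a^\pm)\}$ and $f_a=(d_a^--d_a^+)/(d_a^-+d_a^+)$. The function $f_a$ is bounded and locally Lipschitz on $O_a$, and it equals $\pm1$ on $C_a^\pm$.

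The relative interior of a face $F$ has dimension $|F|-1$, so its image under $(f_a)_{a\in F}$ is a null set in $\mathbb R^F$. Choose $\eta\in(-1,1)^{N_0}$ whose restriction to each nonempty face avoids the corresponding image. Put $\psi_a=\beta_a(f_a-\eta_a)$ on $O_a$, and $\psi_a=0$ elsewhere. The vector $\psi$ is continuous and never zero. Normalize it to have $\ell_1$-norm one.

Now $\psi$ sends each face $F$ into the $\ell_1$-sphere of $\mathbb R^F$. That sphere consists of the simplices
$$[F,\varepsilon]=\operatorname{conv}\{\varepsilon_ae_a:a\in F\},\qquad\varepsilon\in\{+,-\}^F,$$
where the $e_a$ are the coordinate vectors. They have the same dimension as $F$, so $\psi$ is a cellular map into the boundary of the cross-polytope in $\mathbb R^{N_0}$.

*Counting.* Orient all simplices by one ordering of $N_0$, and write the induced chain map as
$$\psi_\#[F]=\sum_\varepsilon c(F,\varepsilon)[F,\varepsilon],\qquad c(F,\varepsilon)\in\mathbb Z .$$
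For a vertex, the coefficients sum to one. The identity $\partial\psi_\#=\psi_\#\partial$ says that summing $c(F,\cdot)$ over the sign of $a$ gives $c(F\setminus\{a\},\cdot)$. Thus $c(G,\cdot)$ is a signed measure of mass one whose marginals are the $c(F,\cdot)$, $F\subset G$.

Let $|G|=p$, and write $+$ and $-$ for the constant sign vectors. By the third property above, $\psi(G)$ misses the interiors of $[G,+]$ and $[G,-]$. Hence $c(G,+)=c(G,-)=0$. Inclusion–exclusion gives
$$0=c(G,-)=1+\sum_{\emptyset\neq F\subsetneq G}(-1)^{|F|}c(F,+).$$
Multiply by $\zeta(G)$ and sum over $G$ in $\mathbb F_p$. Every $c(F,+)$ receives coefficient zero. We obtain $\sum_G\zeta(G)=0$, a contradiction. ∎

By Lucas's theorem, the $p$-subsets of a $(2p-1)$-set generate a $p$-odd complex with $\zeta=1$. So Lemma 2 is exactly sharp when $t+1$ is prime and $k\ge t+1$. To bound (1) from below, I need a $p$-odd complex that fits in far fewer dimensions.

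A triangulation is *regular* if its vertices have heights $h_a$ with the following property. For each maximal simplex $\sigma$, some affine function $\ell_\sigma$ satisfies
$$\ell_\sigma(a)=h_a\quad(a\in\sigma),\qquad\ell_\sigma(a)>h_a\quad\text{for every other vertex }a.\tag{3}$$

**Lemma 4.** *For every odd prime $p$, a simplex $\Phi$ of dimension $p+1$ has a regular triangulation that contains a $p$-odd subcomplex.*

**Proof.** I use only stellar subdivisions, which include the steps of a barycentric subdivision. They preserve regularity (see De Loera, Rambau and Santos, 2010). Indeed, (3) says that the interpolated height is strictly concave across every interior wall. Give the new vertex its interpolated height, and then raise it slightly. The old walls stay strictly concave, and the new walls become so.

Let $\mathcal B$ be the classifying space of $\mathbb Z_p$ described in Theorem B. Coefficients are in $\mathbb F_p$ unless shown.

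*Step 1: a subcomplex $T$ of dimension $p-1$ and a map $g:T\to\mathcal B$ with $g^*$ injective on $H^{p-1}(\mathcal B)$.*

In Theorem C, take the summand $W_i$ with $i=(p+1)/2$. It is simply connected, because the suspension $\Sigma\mathcal B$ is. Since $p+1\le2p-2$, its reduced integral homology vanishes below degree $p+1$. In degree $p+1$ it carries all of $H_{p+1}(\Sigma\mathcal B;\mathbb Z)=\mathbb Z_p$. The Hurewicz theorem therefore gives a map $f:S^{p+1}\to\Sigma\mathcal B$ that is nonzero on $H_{p+1}(\,\cdot\,;\mathbb F_p)$.

Cover $\Sigma\mathcal B$ by the complements of its two poles. They are contractible and meet in $\mathcal B\times(0,1)$. Let $\Omega=f^{-1}(\mathcal B\times(0,1))$, and let $g:\Omega\to\mathcal B$ be $f$ followed by projection. By naturality of the Mayer–Vietoris sequence, $g$ is nonzero on $H_p(\Omega)$. In particular $\Omega\ne S^{p+1}$, so we may identify $\Omega$ with an open subset of the interior of $\Phi$.

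Take a singular cycle in $\Omega$ with nonzero image in $H_p(\mathcal B)$. After enough barycentric subdivisions of $\Phi$, it lies in a subcomplex $Y\subset\Omega$. Then $g^*$ is nonzero from $H^p(\mathcal B)$ to $H^p(Y)$. By Theorem B, the generator of $H^p(\mathcal B)$ is the product of generators in degrees $1$ and $p-1$. So the generator of $H^{p-1}(\mathcal B)$ has nonzero pullback to $Y$. This pullback remains nonzero on the $(p-1)$-skeleton $T$ of $Y$.

*Step 2: after further subdivision, $g$ is represented by a 1-cocycle $\alpha$ that vanishes on no edge of $T$.*

This step extends colorings by stellar subdivisions, in the manner of Izmestiev (2005). Call the present faces of $T$ *cells*. Subdivide barycentrically once more, so that each cell of positive dimension is a cone over its boundary. Choose a simplicial cocycle $\alpha$ representing the class in $H^1(T)$ that corresponds to $g$. Call an edge $ab$ *bad* if $\alpha(a,b)=0$.

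When a bad edge $ab$ is subdivided at a new vertex $c$, put $\alpha(a,c)=1$. For the other neighbors $d$ of $c$ in $T$, put $\alpha(d,c)=\alpha(d,a)+1$. The result is a cocycle in the same class, since it differs by a coboundary from the pullback under $c\mapsto a$. Every such subdivision is performed in the whole triangulation of $\Phi$.

Treat the cells in order of increasing dimension. When a cell is reached, it is still a cone over its boundary, and its boundary has no bad edge. Since the cell is contractible, on it $\alpha(a,b)=\chi(b)-\chi(a)$ for a coloring $\chi$ by the residues $1,\dots,p$. Normalize $\chi$ so that the apex has color 1. I maintain three conditions at the start of round $j=1,2,\dots$:

- (a) Interior vertices of the cell have colors in $\{1,\dots,j\}$.
- (b) Each bad edge of the cell joins an interior vertex to a boundary vertex, both of color $j$.
- (c) Each maximal simplex of the cell that has an interior vertex of color $j$ contains all the colors $1,\dots,j$.

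They hold for $j=1$. If a bad edge remains in round $j$, then by (b) and (c) a maximal simplex containing it has at least $j+1$ vertices. Hence $j+1\le p$. By (b), no simplex has three vertices of color $j$, so no simplex contains two bad edges.

Subdivide all the bad edges. The new vertices are interior, have color $j+1$ and are pairwise nonadjacent. This gives (a) and (b) for $j+1$. A new maximal simplex arises by replacing one end of a bad edge with its new vertex. It keeps the colors $1,\dots,j$ and gains $j+1$, which gives (c).

Thus no bad edge is left after at most $p-1$ rounds. Cells treated earlier are unchanged, and larger cells remain cones over their boundaries.

*Step 3: the weights.* On the $(p-1)$-simplices of $\mathcal B$, define the Vandermonde cochain
$$\omega(\gamma_0,\dots,\gamma_{p-1})=\prod_{i<j}(\gamma_j-\gamma_i).$$
It is a cocycle, because its coboundary is the expansion of a determinant with two columns of ones. To see that its class is nonzero, let $r=(p-1)/2$ and consider the chain
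$$\Gamma=\sum(\gamma_0,\gamma_0+1,\ \dots,\ \gamma_{r-1},\gamma_{r-1}+1,\ \gamma_r),$$
summed over $(\gamma_0,\dots,\gamma_r)\in\mathbb Z_p^{r+1}$ modulo translation. In $\partial\Gamma$, the terms omitting $\gamma_i$ cancel those omitting $\gamma_i+1$ after a shift of $\gamma_i$. Each term omitting $\gamma_r$ occurs $p$ times. So $\Gamma$ is a cycle.

Normalize $\gamma_r=p-1$. The terms on which $\omega\neq0$ are then the $r!$ orderings of the pairs $(0,1),\dots,(p-3,p-2)$. Each is an even permutation of $(0,\dots,p-1)$. Hence $\omega(\Gamma)=r!\,\omega(0,\dots,p-1)\ne0$.

Order the vertices of $T$, and send each simplex $(a_0,\dots,a_j)$ to $(0,\alpha(a_0,a_1),\dots,\alpha(a_0,a_j))$. This defines a map $T\to\mathcal B$, which is homotopic to $g$ by Theorem B. By Step 1, the pullback
$$\omega_\alpha(a_0,\dots,a_{p-1})=\prod_{i<j}\alpha(a_i,a_j)$$
is not a coboundary. So $\omega_\alpha(\xi)\neq0$ for some $(p-1)$-cycle $\xi$ of $T$. Regard $\xi$ and $\omega_\alpha$ as alternating functions of ordered faces, and put $\zeta(G)=\xi(G)\,\omega_\alpha(G)$. This does not depend on the ordering of $G$, and $\sum_G\zeta(G)\ne0$.

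Let $F=(a_0,\dots,a_{p-2})$ be a face, and let $a$ complete it to a $p$-vertex face. By Step 2, $\alpha(a_0,a)$ is the unique residue missing from $0,\alpha(a_0,a_1),\dots,\alpha(a_0,a_{p-2})$. So $\omega_\alpha(F,a)$ does not depend on $a$. Since $\xi$ is a cycle, $\sum_a\xi(F,a)=0$. It follows that $\sum_{G\supset F}\zeta(G)=0$.

For a smaller nonempty face $F$, double counting gives
$$(p-|F|)\sum_{G\supset F}\zeta(G)=\sum_{F'\supset F,\ |F'|=p-1}\ \sum_{G\supset F'}\zeta(G)=0,$$
and $p-|F|$ is invertible in $\mathbb F_p$. Thus $T$ is $p$-odd. ∎

## 3. Main theorems

Call (1) *polyhedral* if $\Delta(X)$ is a finite union of polytopes $R_j$ such that $V$ is affine on each $R_j$ and
$$U(\nu)=\max\{u_j(\nu):\nu\in R_j\}$$
for affine functions $u_j$. This covers continuous piecewise affine $U$ and $V$. It also covers the sender's payoff when a receiver has finitely many actions and breaks ties in the sender's favor.

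Parameters lie in the hyperplane $H=\{(\mu,v):\sum_x\mu(x)=1\}$ of $\mathbb R^k$. Let $H^\circ$ be the part of $H$ where every $\mu(x)>0$. For an affine subspace $L\subset H$, a *rule on $L$* is a rule defined on $L\cap H^\circ\cap\mathrm{Gr}(\mathcal V)$.

### 3.1 Existence of a continuous rule

**Theorem 1.** *Let $L\subset H$ be an affine subspace of dimension $t$. Every polyhedral problem has a continuous optimal rule on $L$ with $k+t$ signals.*

**Proof.** Let $N$ be the set of vertices of the $R_j$, and let $Q=\operatorname{conv}\{(a,V(a),U(a)):a\in N\}$. Split any belief $\nu$ among the vertices of a polytope $R_j\ni\nu$ with $U(\nu)=u_j(\nu)$. This preserves the means of $\nu$ and $V$, and does not lower the mean of $U$. Hence $\mathrm{Gr}(\mathcal V)$ is the projection of $Q$, and the upper boundary of $Q$ is the graph of the value of (1).

The upper faces of $Q$ project to a polyhedral subdivision of $\mathrm{Gr}(\mathcal V)$. Triangulate it without new vertices. Barycentric coordinates give a continuous map $w:\mathrm{Gr}(\mathcal V)\to\Delta(N)$, affine on each simplex, such that $w(z)$ solves (1). Since $\dim H=k-1$, its support has at most $k$ elements.

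Intersect the simplices with $L$, triangulate the resulting complex, and apply Lemmas 2 and 1. ∎

The proof shows that the distribution of posteriors can be chosen continuously with only $k$ beliefs at a time. Any additional signals are spent on labeling those beliefs.

### 3.2 Lower bound

**Theorem 2.** *Let $|X|\ge2$ and $n\ge0$. Let $L\subset H$ be an affine subspace of dimension $t$ that meets $H^\circ$, and let $p\le t-1$ be an odd prime. There are continuous piecewise affine $U$ and $V$ for which every continuous optimal rule on $L$ has at least $k+p-3$ signals.*

**Proof.** Choose a $(p+1)$-simplex $\Phi\subset L\cap H^\circ$. Let $K$, $T$, $h_a$ and $\ell_\sigma$ be the triangulation, subcomplex, heights and affine functions given by Lemma 4. Put $s=k-p-2\ge0$. Complete the vertices of $\Phi$ to a basis of $\mathbb R^k$ by a set $N_1\subset H^\circ$ of $s$ points, and let $\bar b$ be their sum.

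*The beliefs.* Choose $\delta>0$ and a linear function $\lambda$ that is positive on $\Phi$ and injective on the vertices of $K$. Put $\hat a=a-\delta\lambda(a)\bar b$ for vertices $a$ of $K$. Put $\hat a=a$ and $h_a=0$ for $a\in N_1$.

We can arrange that the $\mathbb R^X$-components of the vectors $\hat a$ are positive and pairwise nonproportional.

- If $s=0$, then $L=H$. Since $|X|\ge2$, a generic choice of $\Phi$ gives the vertices of $K$ distinct priors.
- If $s\ge1$, choose $N_1$ generically. Its points then have distinct priors, and neither they nor $\bar b/s$ share a prior with a vertex of $K$. For small $\delta$, positivity holds and distinct priors stay nonproportional. Two vertices with the same prior are separated by their different values of $\lambda$.

So $\hat a=r_a(\nu_a,v_a)$, where $r_a>0$ and the $\nu_a$ are distinct full-support beliefs.

*The payoffs.* Extend each $\ell_\sigma$ to a linear function on $\mathbb R^k$ that vanishes on $N_1$. By (3), $\ell_\sigma(\hat a)\ge h_a$, with equality exactly for $a\in\sigma\cup N_1$. Take any continuous piecewise affine $V$ with $V(\nu_a)=v_a$ for all $a$, and put
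$$U(\nu)=\min_\sigma\ell_\sigma(\nu,V(\nu))-\min_a\|\nu-\nu_a\|_1 .$$
For each maximal simplex $\sigma$,
$$U(\nu)\le\ell_\sigma(\nu,V(\nu)),\quad\text{with equality exactly on }\{\nu_a:a\in\sigma\cup N_1\}.\tag{4}$$

*The solutions.* Let $z=\sum_{a\in\sigma}\beta_aa\in\Phi$. Then $z=\sum_a\beta_a\hat a+\delta\lambda(z)\bar b$. Consider the distribution $w(z)$ with mass $\beta_ar_a$ at $\nu_a$ for $a\in\sigma$, and mass $\delta\lambda(z)$ at $\nu_b$ for $b\in N_1$. It is feasible at $z$. In particular, its total mass is one because $z\in H$.

By (4), every feasible distribution has value at most $\ell_\sigma(z)$. Equality holds exactly when it is supported on $\{\nu_a:a\in\sigma\cup N_1\}$. The corresponding vectors $\hat a$ form a basis of $\mathbb R^k$, so $w(z)$ is the unique solution.

Restrict a continuous optimal rule to $T$. By Lemma 1 it gives a labeling of $w$. By Lemma 3 it has at least $2p-1+s=k+p-3$ signals. ∎

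**Corollary 2.1.** *Let $L\subset H$ be an affine subspace of dimension $t\ge4$ that meets $H^\circ$. Let $m(L)$ be the least number of signals with which every polyhedral problem has a continuous optimal rule on $L$. Then*
$$k+t-O(t^{0.525})\le m(L)\le k+t,$$
*with an absolute implied constant. If $t-1$ is prime, then $m(L)\ge k+t-4$. In particular, if $k-2$ is an odd prime, then*
$$2k-5\le m(H)\le2k-1 .$$

**Proof.** Apply Theorems 1 and 2 with the largest prime $p\le t-1$, and use Theorem D. ∎

### 3.3 Role of the assumptions

Theorem 1 does not extend to all continuous payoffs.

**Proposition 1.** *For $|X|=2$ and $n=0$, there is a Lipschitz $U$ for which no continuous optimal rule on $H$ has finitely many signals.*

**Proof.** Identify beliefs with $[0,1]$. Let $C=\{0,\frac12\}\cup\{\frac12+\frac1j:j\ge2\}$ and $U(\nu)=-\nu^2-\operatorname{dist}(\nu,C)$. For consecutive points $a<b$ of $C$, the difference between $U$ and its chord through $a$ and $b$ is
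$$(\nu-a)(b-\nu)-\operatorname{dist}(\nu,C).$$
This is negative except at $a$ and $b$. So a prior between $a$ and $b$ must be split between them.

Suppose a continuous optimal rule exists, and let $\pi_i(\mu)$ be its signal probabilities. Choose $\theta\in(0,1)$ that is not a subset sum of the $\pi_i(\frac12)$. Take consecutive pairs $a_j<b_j$ tending to $\frac12$, and put $\mu_j=\theta a_j+(1-\theta)b_j$. Then $\theta$ is a subset sum of the $\pi_i(\mu_j)$. Along a subsequence the subset is fixed, and the limit contradicts the choice of $\theta$. ∎

Theorem 2 relies on exact optimality. Define the *error* of a rule as the supremum over $z=(\mu,v)$ of the distance between $E_{P(\mu,q_z)}[(V,U)]$ and the pair formed by $v$ and the value of (1).

**Proposition 2.** *If $U$ and $V$ are continuous and piecewise affine, there are continuous rules on $H$ with $k$ signals and arbitrarily small error. For the payoffs in Theorem 2 and any $m<k+p-3$, no equicontinuous sequence of $m$-signal rules on $L$ has error tending to zero.*

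**Proof.** Let $\Psi$ be the positively homogeneous extension of $(V,U)$ to $\mathbb R^X_+$. It is uniformly continuous on bounded sets, and
$$E_{P(\mu,q)}[(V,U)]=\sum_i\Psi\big(\mu(\cdot)\,q(i|\cdot)\big).\tag{5}$$

For the first claim, take $N$ and $w$ from the proof of Theorem 1. Order $N$, fix $\delta>0$, and put $\rho_a=1+\sum_{b<a}\min\{1,w_b/\delta\}$. If $w_a>\delta$, then $\rho_a\in[1,k]$, and $\rho_{a'}\ge\rho_a+1$ for all $a'>a$.

Choose disjoint nondegenerate closed intervals $J_a\subset(0,1)$, with $J_{a'}$ to the left of $J_a$ when $a'>a$. Let $\theta_a:\mathbb R\to\mathbb R$ be continuous and nondecreasing, fix the integers, and be locally constant outside $J_a+\mathbb Z$. For $i\in[k]$, put
$$y_{a,i}=(w_a-\delta)_+\,\big(1-|\theta_a(\rho_a)-i|\big)_+ .$$
These sum over $i$ to $(w_a-\delta)_+$. If $y_{a,i}>0$, then $\rho_a>i-1+\min J_a$. For $a'>a$ it follows that $\rho_{a'}>i+\max J_{a'}$, so $\theta_{a'}(\rho_{a'})\ge i+1$ and $y_{a',i}=0$. Thus no label carries two beliefs.

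Add the remaining mass $\min\{w_a,\delta\}$ of each belief to label 1, and define $q$ by the formula in Lemma 1. The added mass is at most $|N|\delta$. By (5), the error tends to zero with $\delta$.

For the second claim, the Arzelà–Ascoli theorem would give a subsequence converging uniformly on $T$. By (5), its limit is continuous and exactly optimal on $T$. The proof of Theorem 2 rules this out. ∎

## 4. Applications

### 4.1 Implementing the possibility set at a fixed prior

A *continuous implementation* of $Z\subset\mathcal V(\mu)$ is a continuous map $v\mapsto q_v$ on $Z$ with $E_{P(\mu,q_v)}[V]=v$. Each point separately needs at most $n+|X|$ signals. In the worst case, continuity asymptotically doubles the coefficient of $n$.

**Proposition 3.** *Let $\mu$ have full support.*

1. *If $V$ is continuous and piecewise affine, then $\mathcal V(\mu)$ has a continuous implementation with $2n+|X|$ signals. If $V$ is only continuous, the same holds for every compact subset of the relative interior of $\mathcal V(\mu)$.*
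2. *For every odd prime $p\le n-2$, there is a continuous piecewise affine $V$ for which every continuous implementation of $\mathcal V(\mu)$ has at least $n+p+|X|-4$ signals.*

**Proof.** For piecewise affine $V$, apply Theorem 1 with $U=0$ and $L=\{\mu\}\times\mathbb R^n$.

For continuous $V$, a compact subset of the relative interior lies in a polytope contained in $\mathcal V(\mu)$. Each vertex of that polytope has an implementation with finite support (Zhong, 2018, Lemma 1). Let $N$ be the union of these supports. Triangulate $\operatorname{conv}\{(a,V(a)):a\in N\}$ without new vertices, and conclude as in Theorem 1.

For the lower bound, apply Theorem 2 with $n-1$ constraints and $L=\{\mu\}\times\mathbb R^{n-1}$. Take the resulting $U$ as $V^n$. The value of (1) is continuous in the target, by the proof of Theorem 1. So a continuous implementation of $\mathcal V(\mu)$, restricted to the graph of that value, is a continuous optimal rule. It has at least $(n-1+|X|)+p-3$ signals. ∎

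### 4.2 Persuading a receiver with finitely many actions

A persuasion game specifies the sender's and the receiver's payoffs for each state and each of finitely many actions. Ties are broken in the sender's favor, and the parameter is the prior. The lower bound holds in this model and survives small changes in payoffs.

**Proposition 4.** *Every such game has an optimal rule with $2|X|-1$ signals that is continuous on full-support priors. For every odd prime $p\le|X|-2$, there is a game in which every continuous optimal rule has at least $|X|+p-3$ signals. In this game the sender's payoff is state independent, and the bound persists under all sufficiently small perturbations of both players' payoffs.*

**Proof.** The upper bound is Theorem 1 with $n=0$ and $L=H$. For the lower bound, take $T$, $N_1$, $\nu_a$, $\ell_\sigma$ and $U_a=U(\nu_a)$ from the proof of Theorem 2.

Fix a full-dimensional simplex $R$ in $\{d\in\mathbb R^X:\sum_xd(x)=0\}$ with a vertex at $0$. Choose a linear function that is positive on $R\setminus\{0\}$. Add a large multiple of it to every $\ell_\sigma$, and add the value of that multiple at $\nu_a$ to $U_a$. Now every $\ell_\sigma$ is positive on $R\setminus\{0\}$. We still have $\ell_\sigma(\nu_a)\ge U_a$, with equality exactly for $a\in\sigma\cup N_1$.

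*The receiver.* Put $g_a(\nu)=2\nu_a\cdot\nu-\|\nu_a\|_2^2$. For small $\tau>0$, the simplex $R_a=\nu_a+\tau R$ consists of full-support beliefs, and on it $g_a>g_{a'}$ for all $a'\neq a$. Write
$$R_a=\{\nu:f_{a,j}(\nu)\le0,\ j=1,\dots,|X|\}$$
with $f_{a,j}$ affine. Give the receiver actions $(a,0)$ with expected payoff $g_a$, and actions $(a,j)$ with expected payoff $g_a+\kappa f_{a,j}$. For small $\kappa>0$, action $(a,0)$ is a best reply exactly on $R_a$. There it is strictly better than every action with a different first index.

*The sender.* She receives $U_a$ from action $(a,0)$. From every other action she receives a constant below $\min_{\sigma,\nu}\ell_\sigma(\nu)$. Her indirect payoff is then at most $\ell_\sigma$, with equality exactly at the beliefs $\nu_a$, $a\in\sigma\cup N_1$.

*Perturbations.* After a small perturbation, $(a,0)$ is a best reply exactly on a simplex $R'_a$ close to $R_a$. Let $\nu_a'$ be its vertex close to $\nu_a$. For each $\sigma$, the beliefs $\nu'_a$ with $a\in\sigma\cup N_1$ still form a basis of $\mathbb R^X$. Let $\ell'_\sigma$ be the linear function that equals, at each of them, the sender's payoff from $(a,0)$.

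The comparisons with $\ell_\sigma$ at all other vertices of the simplices $R_a$ were strict, and so were those for all other actions. They therefore persist. So the perturbed indirect payoff is at most $\ell'_\sigma$, with equality exactly on that basis.

For $\beta\in T$, put mass $\beta_a/(s+1)$ on $\nu_a'$ for each vertex $a$ of $T$. Put mass $1/(s+1)$ on $\nu'_b$ for each $b\in N_1$. This distribution is the unique optimum at its own mean, which has full support and is continuous in $\beta$. Lemmas 1 and 3 give at least $2p-1+s=|X|+p-3$ signals. ∎

## 5. Conclusion

The bound $n+|X|$ settles how many signals implement one point of the possibility set. For piecewise affine payoffs, an exactly optimal experiment that moves continuously through a $t$-dimensional affine family needs $t-o(t)$ more in the worst case, and never more than $t$. I have not determined the exact worst case. The bounds differ by four signals when $t-1$ is an odd prime, and otherwise also by the distance from $t-1$ to the preceding prime. The construction gives no useful bound on the number of actions, so it also remains open how many actions a near-doubling requires.

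## References

Attiya, H., Bar-Noy, A., Dolev, D., Peleg, D., and Reischuk, R. (1990). Renaming in an asynchronous environment. *Journal of the ACM*, 37:524–548.

Attiya, H. and Paz, A. (2012). Counting-based impossibility proofs for renaming and set agreement. *Proceedings of DISC*.

Babichenko, Y., Talgam-Cohen, I., and Zabarnyi, K. (2021). Bayesian persuasion under ex ante and ex post constraints. *Proceedings of AAAI*. arXiv:2012.03272.

Baker, R. C., Harman, G., and Pintz, J. (2001). The difference between consecutive primes, II. *Proceedings of the London Mathematical Society*, 83:532–562.

Bárány, I., Shlosman, S. B., and Szűcs, A. (1981). On a topological generalization of a theorem of Tverberg. *Journal of the London Mathematical Society*, 23:158–164.

Borowsky, E. and Gafni, E. (1993). Immediate atomic snapshots and fast renaming. *Proceedings of PODC*.

Castañeda, A. and Rajsbaum, S. (2010). New combinatorial topology bounds for renaming: the lower bound. *Distributed Computing*, 22:287–301.

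De Loera, J. A., Rambau, J., and Santos, F. (2010). *Triangulations*. Springer.

Doval, L. and Skreta, V. (2018). Constrained information design: Toolkit. arXiv:1811.03588.

Ghomi, M. and Raffaelli, M. (2024). Deformations of curves with constant curvature. arXiv:2407.01729.

Gradwohl, R., Hu, F., and Smorodinsky, R. (2026). Robustness of persuasion to receiver preferences. arXiv:2605.28265.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Herlihy, M. and Shavit, N. (1999). The topological structure of asynchronous computability. *Journal of the ACM*, 46:858–923.

Holzsager, R. (1972). Stable splitting of $K(G,1)$. *Proceedings of the American Mathematical Society*, 31:305–306.

Izmestiev, I. (2005). Extension of colorings. *European Journal of Combinatorics*, 26:779–781.

Kalman, J. A. (1961). Continuity and convexity of projections and barycentric coordinates in convex polyhedra. *Pacific Journal of Mathematics*, 11:1017–1022.

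Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review*, 101:2590–2615.

Le Treust, M. and Tomala, T. (2019). Persuasion with limited communication capacity. *Journal of Economic Theory*, 184:104940.

Lee, S. and Nevo, E. (2023). On colorings of hypergraphs embeddable in $\mathbb R^d$. arXiv:2307.14195.

Zhong, W. (2018). Information design possibility set. arXiv:1804.05752.

## Appendix. Results quoted in the proofs

**Theorem A** (Bárány, Shlosman and Szűcs, 1981). *Let $S$ and $\Lambda$ be finite sets with $1\le|S|\le|\Lambda|$. The space of families in $\Delta(\Lambda)^S$ with pairwise disjoint supports is $(|\Lambda|-|S|-1)$-connected. Here $(-1)$-connected means nonempty.*

**Theorem B** (see Hatcher, 2002). *Let $p$ be an odd prime. Let $\mathcal B$ be the $\Delta$-complex whose $j$-simplices are the tuples in $\mathbb Z_p^{j+1}$ modulo simultaneous translation, with faces given by omitting an entry. Then $\mathcal B$ is a $K(\mathbb Z_p,1)$, and the following hold.*

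1. *Its reduced integral homology is $\mathbb Z_p$ in odd degrees and zero in even degrees.*
2. *$H^*(\mathcal B;\mathbb F_p)$ is the tensor product of an exterior algebra on a generator of degree one and a polynomial algebra on a generator of degree two.*
3. *For a CW complex $Y$, pulling back the cocycle $(\gamma_0,\gamma_1)\mapsto\gamma_1-\gamma_0$ gives a bijection from homotopy classes of maps $Y\to\mathcal B$ to $H^1(Y;\mathbb F_p)$.*

**Theorem C** (Holzsager, 1972; see Hatcher, 2002, Proposition 4I.3). *The suspension $\Sigma\mathcal B$ is homotopy equivalent to a wedge $W_1\vee\dots\vee W_{p-1}$ of CW complexes, where the reduced integral homology of $W_i$ is nonzero only in degrees congruent to $2i$ modulo $2p-2$.*

**Theorem D** (Baker, Harman and Pintz, 2001). *For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime.*
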